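\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\def\eps{\epsilon}
\def\cX{\mathcal{X}}
\def\cS{\mathcal{S}}

\begin{document}
\title{Clustering Based on Local Scaling \\ When the Data Includes Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small
\noindent {\bf Abstract.}
The local scaling of Zelnik-Manor and Perona was proposed in part so that spectral clustering could cope with background clutter. We ask how much clutter it withstands. For surfaces of mixed dimensions immersed among $N_0$ outliers in dimension $D$, we find the exact boundary between success and failure in terms of the exponents of the cluster sizes, of the separation from the outliers, and of the number of neighbors. Consider a single $d$-dimensional surface, with no separation and a slowly growing number of neighbors. The critical cluster size is
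$$N_0^{\frac dD\cdot\frac{4D+2d}{4D-3d}},$$
whereas extracting connected components with the same local scales works down to the exponent $d/D$. When clusters and outliers are comparable in number, the spectral method is consistent if and only if every surface has dimension less than $D/2$ and the number of neighbors exceeds an explicit constant. We also show that the diagonal of the affinity matrix changes the critical exponent, and that discarding points of low degree brings it back to $d/D$.
}

\section{Introduction}

Spectral clustering needs a scale at which two points count as neighbors, and no single scale suits clusters that differ in density or dimension. A standard remedy is the local scaling of Zelnik-Manor and Perona~\cite{ZP}. Each point receives its own scale, the distance to its $\ell$th nearest neighbor, with $\ell=7$ in their experiments. One of their motivations is background clutter, which the method is meant to return as one more group, without preliminary cleaning.

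Arias-Castro~\cite{AC} studies both local scaling and outliers in a model with clusters of mixed dimensions, but one at a time. He shows that local scaling is a near-optimal way to build a neighborhood graph when there are no outliers. He also shows that, with a global scale and a step that removes outliers, about $N^{d/D}\log N$ points suffice to recover a $d$-dimensional surface among $N$ points in dimension $D$. In his results, spectral clustering and the extraction of connected components need essentially the same conditions.

We put the two ingredients together. {\em How many outliers can spectral clustering with local scaling withstand?}

\subsection{Mathematical framework}
\label{sec:setting}

We use the model of~\cite{AC}. Let $\cS_d(\kappa)$ consist of the connected measurable sets $S\subset[0,1]^D$ with
$$
\kappa^{-1}t^d\le \vol_d(S\cap B(x,t))\le\kappa t^d,\qquad x\in S,\quad 0<t\le\diam(S),
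$$
and let $B(S,t)$ be the set of points of $[0,1]^D$ within distance $t$ of $S$. Take surfaces $S_k\in\cS_{d_k}(\kappa)$, $k=1,\dots,K$, with $1\le d_k<D$, whose diameters and mutual distances are at least $1/\kappa$. Put $\bar d=\max_k d_k$.

The cluster $\cX_k$ is a sample of size $N_k$ from a distribution $\Psi_k$ on $B(S_k,\tau)$, or on $S_k$ if $\tau=0$. The set of outliers $\cX_0$ is a sample of size $N_0$ from a distribution $\Psi_0$ on $[0,1]^D\setminus\bigcup_kB(S_k,\delta)$. Each $\Psi_k$ has a density between $1/\kappa$ and $\kappa$ relative to the uniform distribution on the corresponding set. The $N=N_0+\dots+N_K$ points $x_1,\dots,x_N$ are independent. The main case is $\delta=0$, where nothing keeps the outliers away from the surfaces.

For $\ell\ge1$, the {\em local scale} $\eps_i$ is the distance from $x_i$ to its $\ell$th nearest neighbor among the other data points. Define
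$$
n=N_0^{1/D},\qquad r_0=1/n,\qquad r_k=(\ell/N_k)^{1/d_k}\quad(k\ge1).
$$
Thus $r_0$ is the spacing between outliers and $r_k$ is the typical local scale in $\cX_k$. We let $N\to\infty$ with $\log N=O(\log N_0)$, and assume that
\begin{equation}\label{eq:param}
N_k/\ell=N_0^{(1+g_k)d_k/D+o(1)},\qquad \delta=r_0\,n^{-\sigma},
\end{equation}
for constants $g_k>0$ and $\sigma\in(0,\infty]$, where $\sigma=\infty$ means $\delta=0$. Equivalently, $r_k=r_0n^{-g_k+o(1)}$. The exponent $g_k$ measures the excess over the size $N_0^{d_k/D}$ at which the scan statistic detects a surface; see~\cite[Sec.~4.2]{AC}.

Two more assumptions are in force throughout. First, $N_0^{\bar d/D}=O(N_k)$ for all $k$, which is automatic if $N_1,\dots,N_K$ are of the same order. Second, either $\ell$ is fixed and $\tau=0$, or $\ell\to\infty$ and $\tau\le\frac12\min_k r_k$.

A partition of the data is {\em accurate} if its groups can be numbered $0,\dots,K$ so that group $k$ contains $\cX_k$ for every $k\ge1$, and group $0$ contains all but at most $N_0^{\bar d/D}/\log N$ outliers. The mistakes are then negligible in number compared with every cluster. At the other extreme, a partition {\em loses a cluster} if a single group contains a proportion at least $1-1/\log N$ both of $\cX_0$ and of some $\cX_k$, $k\ge1$.

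\subsection{In this paper}

Section~\ref{sec:methods} describes the two methods. Connected components succeed as soon as all the $g_k$ are positive. The spectral method does not, and Theorem~\ref{th:main}, our main result, says when it does. Local scaling builds a barrier between a surface and the surrounding outliers, but it also creates small, nearly isolated sets of points. The outcome depends on which effect is stronger, and we compute the exponents of both.

Section~\ref{sec:thresholds} derives the critical cluster size, separation and number of neighbors. Section~\ref{sec:discussion} considers two small changes to the algorithm, each of which moves the critical exponent. The proofs are in Section~\ref{sec:proofs}, except for those of some lemmas, which are in Appendix~\ref{sec:aux}.

\subsection{Related work}

The guarantees with many outliers in~\cite{AC,ACL,MHL} rely on first removing points of low degree or low estimated density. The same is true, with a path-based criterion, of the work of Little, Maggioni and Murphy~\cite{LMM}. Here the outliers stay in the graph, and our conditions are necessary as well as sufficient.

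Graph Laplacians with local scaling are analyzed by Ting, Huang and Jordan~\cite{THJ} and by Cheng and Wu~\cite{CW}, on a single manifold and with $\ell\to\infty$. Nadler and Galun~\cite{NG} give examples of multiscale data on which spectral clustering fails. Garc\'ia Trillos, He and Li~\cite{GHL} study intersecting manifolds, and observe numerically that nearest-neighbor graphs have few connections where the density changes sharply. Bungert and Slep\v{c}ev~\cite{BS} prove that the normalized Laplacian decouples manifolds of different dimensions, for a global scale, a compactly supported kernel, nondegenerate intersections and comparable sample sizes. We know of no earlier result that determines the robustness of the method of~\cite{ZP}. Our thresholds are set by rare configurations of boundedly many points, which a continuum limit does not describe.

The principle that exponentially small eigenvalues are governed by the depths of traps is classical in the study of metastability~\cite{HS}. Related ideas appear in Hofmeyr's work on spectral clustering at small scales~\cite{Hof}. Zhang and Rohe~\cite{ZR} explain how small dangling sets capture the leading eigenvectors of sparse graphs. Our Lemmas~\ref{lem:collapse} and~\ref{lem:success} are elementary versions of this principle. The new part is the identification of the barrier and of the traps.

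\subsection{Additional notation}

The parameters $D,K,\kappa,d_k,g_k,\sigma$ are fixed. We write $a\prec b$ or $b\succ a$ for $a=O(b)$, $a\asymp b$ if $a\prec b\prec a$, and $a\ll b$ for $a=o(b)$. Maximum and minimum are denoted by $\vee$ and $\wedge$, and $a_+=a\vee0$. ``With high probability'' means with probability tending to one.

\section{Two clustering methods based on local scaling}
\label{sec:methods}

Define the {\em cost} of a pair of distinct data points as
$$
c_{ij}=\frac{\|x_i-x_j\|^2}{\eps_i\eps_j},
$$
and let $G_L$ be the graph whose edges are the pairs of cost at most $L$.

\subsection{Connected components}

With a compactly supported kernel, the neighborhood graph of~\cite[Sec.~5.1]{AC} is $G_L$ for a constant $L$. It needs no modification to deal with outliers.

\begin{proposition}\label{prop:CC}
Consider the model of Section~\ref{sec:setting} with $\ell\gg\log N$, and fix $L>0$. With high probability, $\cX_1,\dots,\cX_K$ are contained in $K$ distinct connected components of $G_L$, and these contain at most $N_0^{\bar d/D}/\log N$ outliers.
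\end{proposition}
See Section~\ref{proof:CC} for the proof.

\subsection{Spectral clustering}

Algorithm~1 is the method of Ng, Jordan and Weiss~\cite{NJW} with the affinity of~\cite{ZP}.

\begin{center}
\begin{tabular}{p{5.8in}}
\hline
{\bf Algorithm 1} Spectral clustering with local scaling\\
\hline
{\bf Input:} the data, the number of neighbors $\ell$, the number of groups $Q$.\\
{\bf Output:} a partition of the data into $Q$ groups.\\[.05in]
{\bf 1:} Set $W_{ij}=e^{-c_{ij}}$ for $i\ne j$, and $W_{ii}=0$.\\
{\bf 2:} Set $\deg(i)=\sum_jW_{ij}$ and $Z_{ij}=W_{ij}/\sqrt{\deg(i)\deg(j)}$.\\
{\bf 3:} Form $U\in\mathbb R^{N\times Q}$ from $Q$ leading orthonormal eigenvectors of $Z$.\\
{\bf 4:} Set $v_i=u_i/\|u_i\|$, where $u_i$ is the $i$th row of $U$.\\
{\bf 5:} Return a partition of the $v_i$ into $Q$ groups with the least within-group sum of squares.\\
\hline
\end{tabular}
\end{center}

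For $k=1,\dots,K$, let
\begin{equation}\label{eq:gamma}
\gamma_k=\max_{m=1,2,\dots}\ \frac{mDg_k-d_k(1+g_k)}{Dm(m+1)/2-d_k},
\qquad
\beta_k=\frac{2d_k}{4D-3d_k}.
\end{equation}
The {\em barrier exponent} and the {\em trap exponent} are
\begin{equation}\label{eq:exponents}
\Gamma=\min_k\big\{\gamma_k\vee(g_k-\sigma)\big\},
\qquad
\Theta=\max_k\Big\{\Big(\beta_k\wedge\frac{g_k}2\wedge\sigma\Big)\vee\frac{1+g_k}{\ell}\Big\},
\end{equation}
where $(1+g_k)/\ell$ is read as $0$ if $\ell\to\infty$.

\begin{theorem}\label{th:main}
Consider the model of Section~\ref{sec:setting} and Algorithm~1 with $Q=K+1$.
\begin{enumerate}
\item[(a)] If $\Gamma>\Theta$, the output is accurate with high probability.
\item[(b)] If $\Gamma<\Theta$, the output loses a cluster with high probability.
\item[(c)] If $\Gamma=\Theta$, $\delta=0$, and $N_k\asymp N_0^{(1+g_k)d_k/D}$ for all $k\ge1$, the output loses a cluster with probability bounded away from zero.
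\end{enumerate}
Parts (b) and (c) hold for every fixed $Q\ge2$.
\end{theorem}
The proof occupies Sections~\ref{proof:a} and~\ref{proof:bc}. It shows that the failure occurs before Step~5: the vectors $v_i$ of almost all outliers and of almost all points of the lost cluster agree to within any negative power of $N$.

Here is where the exponents come from. An outlier at distance $t$ from $S_k$, with $r_k\ll t\ll r_0$, typically finds its nearest neighbors on the surface, so its local scale is about $t$. An edge of cost $L$ changes the local scale by a factor of order at most $L$. To go from $\cX_k$ to the bulk of the outliers along edges of cost $n^b$, one therefore needs a {\em ladder} of outliers at heights $r_kn^b,r_kn^{2b},\dots$, stacked above one spot. The expected number of ladders is about $n^{F_k(b)}$, where
\begin{equation}\label{eq:F}
F_k(b)=d_k(1+g_k-b)-D\sum_{j\ge1}(g_k-jb)_+,\qquad 0<b\le g_k,
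\end{equation}
and $\gamma_k$ is the root of $F_k$.

Two kinds of traps compete with this barrier. One is a tight clump of $\ell+1$ cluster points, which matters only if $\ell$ is fixed. The other is a pair of outliers at height $r_0/L$, at distance up to about $r_0/\sqrt L$ from each other. Their affinity may be tiny, yet it is far larger than their affinity to anything else. Such pairs give the exponent $\beta_k$, and they persist when $\ell\to\infty$.

\section{Thresholds in terms of robustness and separation}
\label{sec:thresholds}

The three corollaries below are proved in Section~\ref{proof:cor}. When $K=1$ we drop the index from $d,g,\beta,\gamma$.

\subsection{The critical cluster size}

\begin{corollary}\label{cor:size}
Let $K=1$, $\delta=0$, and $N_1/\ell=N_0^{\alpha+o(1)}$ with $\alpha>d/D$. Put
$$
\alpha^*=\frac dD\cdot\frac{4D+2d}{4D-3d}.
$$
If $\alpha>\alpha^*$ and $\ell\ge1+2D/d$, Algorithm~1 is accurate with high probability. If $\alpha<\alpha^*$, it loses the cluster with high probability.
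\end{corollary}

For a curve in three dimensions $\alpha^*=14/27$, so the method succeeds even when almost all of the data are outliers. For a curve in the plane $\alpha^*=1$, and for a two-dimensional surface in three dimensions $\alpha^*=16/9$. By Proposition~\ref{prop:CC}, connected components only require $\alpha$ to exceed $1/3$, $1/2$ and $2/3$, respectively.

\subsection{The critical separation}

Below the critical size, the outliers have to be kept at a distance.

\begin{corollary}\label{cor:sep}
Let $K=1$, $\ell\to\infty$, and $N_1/\ell=N_0^{\alpha+o(1)}$ with $d/D<\alpha<\alpha^*$. Put
$$
\delta^*=\sqrt{r_0r_1}\ \wedge\ r_1n^{\beta},
$$
and fix $\eta>0$. With high probability, Algorithm~1 is accurate if $\delta\ge n^\eta\delta^*$, and loses the cluster if $\delta\le n^{-\eta}\delta^*$.
\end{corollary}

The transition at $\alpha^*$ is abrupt. Just below it, the required separation is polynomially larger than the local scale of the cluster. Just above it, no separation is required.

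\subsection{Surfaces of mixed dimensions}

\begin{corollary}\label{cor:mixed}
Let $\delta=0$, $N_0\asymp N_1\asymp\dots\asymp N_K$, and $\ell=N^{o(1)}$. Algorithm~1 is accurate with high probability if and only if, for large $N$,
$$
D>2\bar d\qquad\text{and}\qquad
\ell>\frac{\bar d}{\min_kd_k}\left(\frac{D-\bar d}{D-2\bar d}\wedge\frac{3D-\bar d}{2D-3\bar d}\right).
$$
\end{corollary}

In particular, the method is inconsistent for a planar curve among a comparable number of outliers. Distant surfaces also interfere with one another, because the barrier is weakest at the surface of largest dimension, while the clumps are deepest on the surface of smallest dimension. In dimension $D=7$, a curve alone needs $\ell\ge2$ and a three-dimensional surface alone needs $\ell\ge4$. Together they need $\ell\ge11$.

\section{Discussion}
\label{sec:discussion}

\subsection{The diagonal of the affinity matrix}

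Both~\cite{NJW} and~\cite{ZP} set $W_{ii}=0$, although evaluating the kernel would give $W_{ii}=1$. The choice matters here, because a self-loop allows a single outlier to be a trap.

\begin{proposition}\label{prop:diag}
In the setting of Corollary~\ref{cor:size}, let $\ell\to\infty$ and run Algorithm~1 with $W_{ii}=1$. Both conclusions of that corollary then hold with $\alpha^*$ replaced by the strictly larger exponent
$$\frac dD\cdot\frac{D+d}{D-d}.$$
\end{proposition}
See Section~\ref{proof:diag} for the proof. For a planar curve, the exponent goes from $1$ to $3/2$.

\subsection{Discarding points of low degree}

Thresholding the degrees is used in~\cite[Sec.~4.1]{AC} to remove the outliers. With local scaling it has a different effect. Almost all outliers survive, but the traps are removed.

\begin{proposition}\label{prop:prune}
Consider the model of Section~\ref{sec:setting} with $\log N\ll\ell=N^{o(1)}$. After Step~1 of Algorithm~1, delete the rows and columns of $W$ whose sums are at most $\log N$, and continue with $Q=K+1$. With high probability, only outliers are deleted, there are $o(N_0)$ of them, and the partition of the remaining points is accurate.
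\end{proposition}
See Section~\ref{proof:prune} for the proof. This version works for every $\alpha>d/D$, and it uses no knowledge of the dimensions or densities.

\subsection{What is not covered}

Condition~\eqref{eq:param} allows $\ell$ to grow polynomially, but only while $r_k$ stays polynomially smaller than $r_0$. For larger $\ell$ there is no barrier of the kind used here, and we expect the answer to depend on the spectral gap of the surface itself. We do not treat larger noise levels, or the case $\Gamma=\Theta$ beyond Theorem~\ref{th:main}(c). Finally, the results are asymptotic. They compare small powers of $N_0$ with powers of $\log N$, so very large samples may be needed to observe the transitions.

\section{Proofs}
\label{sec:proofs}

Throughout, $N$ is large, $C$ is a positive constant that may change from line to line, and $\omega=\log^2N$. The {\em height} of a point is $h(x)=\min_k\dist(x,S_k)$.

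\subsection{Preliminaries}

The closed ball $B(x_i,\eps_i)$ contains at least $\ell+1$ data points, so $\eps_j\le\eps_i+\|x_i-x_j\|$. Hence
\begin{equation}\label{eq:far}
\|x_i-x_j\|\ge\eps_i\quad\Longrightarrow\quad c_{ij}\ge\frac{\|x_i-x_j\|}{2\eps_i},
\end{equation}
and, for $L\ge1$,
\begin{equation}\label{eq:step}
c_{ij}\le L\quad\Longrightarrow\quad\|x_i-x_j\|\le2L\eps_i\ \text{ and }\ \eps_j\le3L\eps_i.
\end{equation}

We use the following volume estimate~\cite[Lem.~1]{AC}. Uniformly over $t,R\in(0,1]$ and $x\in B(S_k,t)$,
\begin{equation}\label{eq:vol}
\vol_D\big(B(S_k,t)\cap B(x,R)\big)\asymp(t\wedge R)^{D-d_k}R^{d_k}.
\end{equation}
Since $d_k<D$, there is a constant $a\in(0,1)$ such that, for $t\le R$, the same estimate holds with $B(S_k,t)$ replaced by the shell
$$H_k(t)=B(S_k,t)\setminus B(S_k,at).$$
From~\eqref{eq:vol} and $\tau\le r_k$, or from the definition of $\cS_d(\kappa)$ if $\tau=0$, we get
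\begin{equation}\label{eq:mass}
\ell\,(s^{d_k}\wedge s^D)\prec N_k\Psi_k(B(x,sr_k))\prec\ell s^{d_k},\qquad x\in B(S_k,\tau),\quad 0<sr_k\le1.
\end{equation}
The upper bound holds for every $x$.

A sum of independent indicators with mean $\mu$ is at least $\ell$ with probability at most $(e\mu/\ell)^\ell$. Therefore, conditionally on $x_i$,
\begin{align}
P(\eps_i\le sr_k)&\le(Cs^{d_k})^\ell&&\text{if }\dist(x_i,S_k)\le r_k\text{ and }s\le1,\label{eq:small1}\\
P\big(B(x_i,sr_0)\text{ contains }\ell\text{ other outliers}\big)&\le(Cs^D/\ell)^\ell&&\text{for all }s>0.\label{eq:small0}
\end{align}

The next five lemmas are proved in Appendix~\ref{sec:aux}. The first two are deterministic, and apply to any symmetric array of nonnegative costs with $Q$ fixed. The {\em depth} of a proper subset $I$ of the data with at least two points is
$$
\min_{i\in I,\,j\notin I}c_{ij}\ -\min_{i,j\in I,\ i\ne j}c_{ij}.
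$$

\begin{lemma}\label{lem:collapse}
Suppose there are $Q$ disjoint sets of depth at least $A$, and that $B\ge0$ satisfies $A-B\gg\log N$. Then the $Q$ largest eigenvalues of $Z$ tend to $1$. Within each component of $G_B$, the distances $\|v_i-v_j\|$ are $o(N^{-p})$ for every $p$. Each component of $G_B$ is contained in one group of the output.
\end{lemma}

\begin{lemma}\label{lem:success}
Let $A\gg B\vee\log N$. Let $I_1,\dots,I_Q$ be components of $G_B$, each with at least two points, that lie in distinct components of $G_A$. Let $J$ be the set of remaining points. If $|J|\ll\min_q|I_q|$ and $\sum_{i\in J}\sum_jZ_{ij}^2\to0$, then $I_1,\dots,I_Q$ are contained in distinct groups of the output.
\end{lemma}

In the {\em Poisson model}, the $\cX_k$ are independent Poisson processes with intensities $N_k\Psi_k$. Events in disjoint regions are then independent.

\begin{lemma}\label{lem:poisson}
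Let $E$ be an event determined by the sets $\cX_k\cap V$, $0\le k\le K$, where $\Psi_k(V)\le1/2$ for every $k$. Let $P'(E)$ be its probability in the Poisson model. Then $P(E)\le CP'(E)$. If $P'(E)$ is bounded away from zero, so is $P(E)$.
\end{lemma}

For $0\le k\le K$, an {\em anchor of type $k$} is a point of $\cX_k$ with local scale at least $c_0r_k$ and, if $k=0$, with height at least $r_0$. In the next lemma $S_0$ stands for $[0,1]^D$.

\begin{lemma}\label{lem:anchors}
If the constant $c_0>0$ is small enough, the following hold with high probability. For $0\le k\le K$, every point of $S_k$ is within $\omega r_k$ of an anchor of type $k$, and these anchors induce a connected subgraph of $G_{C\omega^2}$. For $k\ge1$, every point of $\cX_k$ has local scale at most $\omega r_k$.
\end{lemma}

\begin{lemma}\label{lem:exponents}
The function $F_k$ is strictly increasing on $(0,g_k]$ and vanishes at $\gamma_k\in(0,g_k)$. Moreover, $\gamma_k-g_k/2$ has the sign of $g_k-2d_k/(D-d_k)$, and $\gamma_k-(\beta_k\wedge g_k/2)$ has the sign of $g_k-5\beta_k/2$.
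\end{lemma}

In what follows we work on the event of Lemma~\ref{lem:anchors}.

\subsection{Proof of Theorem~\ref{th:main}(a)}
\label{proof:a}

We start with the barrier, which does not require $\Gamma>\Theta$.

\begin{lemma}\label{lem:barrier}
For $0<b<\Gamma$ there is $\eta>0$ such that, with high probability and for all $k\ge1$, every point connected to $\cX_k$ in $G_{n^b}$ is within $r_0n^{-\eta}$ of $S_k$.
\end{lemma}

\begin{proof}
Fix $k$ and $b'\in(b,\Gamma)$, so that $b'<g_k$. Let $m\ge1$ be the largest integer with $mb'<g_k$, and let $t_j=r_kn^{jb'}$. Then $t_m\le r_0n^{-\eta}$ for some $\eta>0$.

Take a simple path $y_0,y_1,\dots$ in $G_{n^b}$ whose only point in $\cX_k$ is $y_0$. By~\eqref{eq:step},
$$
\|y_j-y_0\|\le(3n^b)^j\omega r_k\le t_j/2,\qquad1\le j\le m.
$$
So $y_j$ is an outlier in $B(S_k,t_j)\cap B(y_1,t_j)$. It suffices to show that no such path reaches $y_m$.

If $b'<g_k-\sigma$, then $t_1<\delta$ and $y_1$ cannot exist. Otherwise $b'<\gamma_k$. By~\eqref{eq:vol}, the expected number of $m$-tuples of distinct outliers placed as above is at most
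\begin{equation}\label{eq:ladders}
C\,N_0t_1^{D-d_k}\prod_{j=2}^mN_0t_j^D=C\,t_1^{-d_k}\prod_{j=1}^m(t_j/r_0)^D=n^{F_k(b')+o(1)}.
\end{equation}
This tends to zero by Lemma~\ref{lem:exponents}.
\end{proof}

For any fixed $\eta>0$, the expected number of outliers of height at most $r_0n^{-\eta}$ is $O(n^{\bar d-\eta})$. Hence, with high probability,
\begin{equation}\label{eq:few}
\#\{x\in\cX_0:\ h(x)\le r_0n^{-\eta}\}\le N_0^{\bar d/D}/\log N.
\end{equation}

Now fix $\Theta<b_0<b_1<b_2<\Gamma$, and put $B=n^{b_1}$ and $A=n^{b_2}$. Call a data point {\em loose} if no edge of cost at most $\omega^3n^{b_0}$ joins it to an anchor. Anchors are not loose.

\medskip\noindent{\bf Where the loose points are.}
The expected number of data points within $r_k$ of $S_k$ is $O(N_k)$. Since $b_0>\Theta$, both $N_k(Cn^{-b_0d_k})^\ell$ and $N_0(Cn^{-b_0D})^\ell$ tend to zero. By~\eqref{eq:small1} and~\eqref{eq:small0}, with high probability:
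\begin{enumerate}
\item[(i)] every data point within $r_k$ of $S_k$ has local scale at least $r_kn^{-b_0}$;
\item[(ii)] no outlier has $\ell$ other outliers within distance $r_0n^{-b_0}$.
\end{enumerate}
The points in (i), which include $\cX_k$, are joined to an anchor of type $k$ at cost at most $C\omega^2n^{b_0}$. An outlier with local scale at least $r_0n^{-b_0}$ is joined to an anchor of type $0$ at the same cost. None of these points is loose.

So a loose point $x_i$ is an outlier with $\eps_i<r_0n^{-b_0}$. By (ii), one of its $\ell$ nearest neighbors belongs to some $\cX_k$, $k\ge1$, which gives $h(x_i)\le\eps_i+\tau$. Also $h(x_i)>r_k\ge2\tau$. Therefore
\begin{equation}\label{eq:loose}
\delta\vee r_k\le h(x_i)\le2\eps_i<2r_0n^{-b_0}.
\end{equation}
In particular $b_0\le\sigma$. An anchor of type $k$ lies within $4\omega\eps_i$ of $x_i$, and the edge to it costs at most $C\omega^2\eps_i/r_k\le n^{g_k-b_0+o(1)}$. As $x_i$ is loose, $b_0\le g_k/2$. Since $b_0>\Theta$, we conclude that loose points occur only near surfaces with $\beta_k<b_0$.

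\medskip\noindent{\bf Loose points are far apart.}
Take such a surface, a small $\eta>0$, and $t\le r_0n^{-b_0}$. By~\eqref{eq:vol}, the expected number of pairs of outliers in $B(S_k,2t)$ at distance at most $(n^\eta tr_0)^{1/2}$ is at most
$$
C\big(N_0t^{D-d_k}\big)^2(n^\eta tr_0)^{d_k/2}=C\,n^{d_k(1+\eta/2)}(t/r_0)^{2D-3d_k/2}.
$$
Sum over $t=2^{-j}r_0n^{-b_0}$, $j\ge0$. Because $b_0(2D-3d_k/2)>d_k$, the sum tends to zero if $\eta$ is small enough. With~\eqref{eq:loose}, it follows that with high probability any two loose points satisfy
$$
\|x_i-x_j\|^2\ge n^\eta tr_0,\qquad\text{where }t=\eps_i\vee\eps_j.
$$
(This is trivial if they are near different surfaces.) Thus $c_{ij}\ge n^\eta r_0/t$. On the other hand, the point with local scale $t$ is joined to an anchor of type $0$ at cost at most $C\omega^2r_0/t$. Both degrees are at least $W_{ij}$, so
\begin{equation}\label{eq:Z}
Z_{ij}^2\le\frac{W_{ij}}{\deg(i)\vee\deg(j)}\le\exp\big(-(n^\eta-C\omega^2)r_0/t\big)\le\exp(-n^\eta/2).
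\end{equation}

\medskip\noindent{\bf Conclusion.}
For $0\le k\le K$, let $I_k$ be the component of $G_B$ that contains the anchors of type $k$. We saw that $\cX_k\subset I_k$ for $k\ge1$. By Lemma~\ref{lem:barrier}, $I_0,\dots,I_K$ lie in distinct components of $G_A$.

The set $J$ of remaining points consists of loose points. By Lemma~\ref{lem:barrier}, \eqref{eq:loose} and~\eqref{eq:few}, at most $N_0^{\bar d/D}/\log N$ outliers are outside $I_0$. In particular $|J|\ll\min_k|I_k|$.

Let $i\in J$ and $j\ne i$. If $x_j$ is loose, \eqref{eq:Z} applies. If not, then $c_{ij}>B$ and $\deg(j)\ge\exp(-\omega^3n^{b_0})$, so $Z_{ij}^2\le W_{ij}/\deg(j)\le e^{-B/2}$. The hypotheses of Lemma~\ref{lem:success} hold, and the output is accurate. \qed

\subsection{Proof of Theorem~\ref{th:main}(b) and (c)}
\label{proof:bc}

Suppose the minimum defining $\Gamma$ is attained at $k=1$. In case (b), fix $\Gamma<b<b'<\Theta$ with $b<g_1$, and let $L=n^{b'}$. In case (c), let $b=\Gamma=\gamma_1$ and $L=Mn^b$, where $M$ is a large constant chosen at the end. We construct a ladder of cost $O(n^b)$ and $Q$ disjoint traps of depth at least $L/8$.

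Each construction uses $q\to\infty$ disjoint balls centered on a surface, and specifies an event in each ball with probability at least $p$ in the Poisson model. We place the balls for ladders and those for traps in two disjoint regions of small constant radius, so that Lemma~\ref{lem:poisson} applies to their union. Suppose $pq\to\infty$ for both families. Then with high probability at least $Q$ events occur in each. If only $pq\succ1$ for both, this happens with probability bounded away from zero.

To estimate $p$, we use the following. Let $V$ be a ball with $N_k\Psi_k(V)\prec1$, let $m$ be fixed, and let $E\subset V^m$. In the Poisson model, the probability that $\cX_k\cap V$ consists of exactly $m$ points, which in some order form an element of $E$, is $\succ N_k^m\Psi_k^{\otimes m}(E)$.

\subsubsection{Ladders}

Let $m\ge2$ be the least integer with $mb\ge g_1$, and put $t_j=r_1n^{jb}\wedge r_0$ for $1\le j\le m$. Then $1\ll t_{j+1}/t_j\le n^b$, $t_1\gg\delta\vee\omega r_1$, and $t_m=r_0n^{-o(1)}$.

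Use $q\asymp r_0^{-d_1}$ balls $B(z,5r_0)$ with $z\in S_1$. Require that the ball contain exactly $m$ outliers $y_1,\dots,y_m$, with
$$
y_1\in H_1(t_1)\cap B(z,r_0),\qquad y_j\in H_1(t_j)\cap B(y_1,t_j)\quad(2\le j\le m).
$$
By~\eqref{eq:vol}, as in~\eqref{eq:ladders},
$$
pq\succ t_1^{-d_1}\prod_{j=1}^m(t_j/r_0)^D.
$$
In case (b) this is $n^{F_1(b)+o(1)}\to\infty$. In case (c) we have $r_1\succ r_0n^{-g_1}$, and the expression is increasing in $r_1$, so it is $\succ n^{F_1(b)}=1$.

When the event occurs, $y_j$ is at distance at least $at_j/2$ from every other data point. For $\cX_1$ and for the rest of the ladder, this follows by comparing heights, and all remaining points are at distance at least $r_0$. So $y_j$ has local scale at least $at_j/2$, and the edge from $y_j$ to $y_{j+1}$ costs at most $Ct_{j+1}/t_j\le Cn^b$.

An anchor of type $1$ lies within $2t_1$ of $y_1$, and the edge to it costs at most $Ct_1/r_1=Cn^b$. The point $y_m$ is joined to an anchor of type $0$ at cost at most $C\omega^2r_0/t_m=n^{o(1)}$. Hence all anchors of types $0$ and $1$ lie in one component of $G_B$, where $B=C_1n^b$ and $C_1$ does not depend on $M$.

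For $k=0,1$, this component contains every point of $\cX_k$ with local scale at least $r_kn^{-b/2}$. A given point fails this condition with probability at most a negative power of $n$. For $k=1$ this is~\eqref{eq:small1}. For $k=0$ it follows from~\eqref{eq:small0} and $\Psi_0(h\le r_0)\prec r_0$. By Markov's inequality, with high probability a proportion at least $1-1/\log N$ of both $\cX_0$ and $\cX_1$ satisfies the condition.

\subsubsection{Traps formed by two outliers}
\label{sec:pairs}

Suppose $\Theta=\beta_k\wedge g_k/2\wedge\sigma$ for some $k$, and let $t=r_0/L$. We claim that
\begin{equation}\label{eq:room}
t\gg\delta\vee L\omega r_k.
\end{equation}
In case (b) this holds because $b'<g_k/2\wedge\sigma$. In case (c) we have $\delta=0$ and $\gamma_k\ge\Theta$. Lemma~\ref{lem:exponents} then gives $g_k\ge5\beta_k/2$, so $b=\beta_k<g_k/2$, and~\eqref{eq:room} follows.

Let $R=(a/6)\sqrt{tr_0}$, so that $t\ll R\ll r_0$. Use $q\asymp r_0^{-d_k}$ balls $B(z,5r_0)$ with $z\in S_k$. Require that the ball contain exactly two outliers $y_1,y_2$, both in $H_k(t)$, with $y_1\in B(z,r_0)$ and $t\le\|y_1-y_2\|\le R$. By~\eqref{eq:vol},
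$$
pq\succ\big(N_0t^{D-d_k}\big)^2R^{d_k}\asymp\big(n^{\beta_k}/L\big)^{2D-3d_k/2}.
$$
This diverges in case (b), and is bounded below in case (c).

When the event occurs, both local scales are at least $at/2$. They are at most $2t$, since each point is within $t+\omega r_k$ of a point of $\cX_k$. The cost of the pair is therefore at most $4R^2/(at)^2=L/9$.

An edge from the pair to $\cX_k$ costs at least $(at/2)^2/(2t\omega r_k)$, which exceeds $L$ by~\eqref{eq:room}. Any other data point is at distance at least $r_0$, so an edge to it costs at least $L/4$ by~\eqref{eq:far}. The pair has depth at least $L/4-L/9\ge L/8$.

\subsubsection{Traps formed by cluster points}

In the remaining case $\ell$ is fixed, $\tau=0$, and $\Theta=(1+g_k)/\ell$ for some $k$. Use $q\asymp N_k$ balls $B(z,3r_k)$ with $z\in S_k$. Require that the ball contain no outlier and exactly $\ell+1$ points of $\cX_k$, one of them in $B(z,r_k)$ and the others within $r_k/L$ of that one. By~\eqref{eq:mass}, $pq\succ N_kL^{-\ell d_k}$. Again this diverges in case (b) and is bounded below in case (c).

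The local scale of each of these $\ell+1$ points is its distance to the farthest of the others. So the costs among them are at most $1$, and their local scales are at most $2r_k/L$. All other data points are at distance at least $r_k$. By~\eqref{eq:far}, the depth is at least $L/4-1\ge L/8$.

\subsubsection{Conclusion}

Take $M=16C_1$ in case (c). In both cases $L/8-B\gg\log N$. By Lemma~\ref{lem:collapse}, the component of $G_B$ containing the ladder lies in one group of the output. Thus $\cX_1$ is lost. \qed

\subsection{Proofs of Corollaries~\ref{cor:size}, \ref{cor:sep} and~\ref{cor:mixed}}
\label{proof:cor}

{\bf Corollary~\ref{cor:size}.}
We have $\alpha=(1+g)d/D$, so $\alpha=\alpha^*$ corresponds to $g=5\beta/2$. If $\alpha<\alpha^*$, Lemma~\ref{lem:exponents} gives $\Gamma=\gamma<\beta\wedge g/2\le\Theta$. If $\alpha>\alpha^*$, it gives $\gamma>\beta$. By~\eqref{eq:gamma}, the ratio $\gamma/(1+g)$ is strictly increasing in $g$. At $g=5\beta/2$ it equals $\beta/(1+5\beta/2)=d/(2D+d)$. So $\ell\ge1+2D/d$ implies $\gamma>(1+g)/\ell$, and $\Gamma>\Theta$. \qed

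\medskip\noindent{\bf Corollary~\ref{cor:sep}.}
Let $\beta^*=\beta\wedge g/2$. Then $\gamma<\beta^*$ by Lemma~\ref{lem:exponents}, and $\delta/\delta^*=n^{g-\sigma-\beta^*+o(1)}$. If $g-\sigma>\beta^*$, then $\Gamma>\beta^*\ge\Theta$. If $g-\sigma<\beta^*$, then $\sigma>g/2$, so $\Theta=\beta^*>\Gamma$. \qed

\medskip\noindent{\bf Corollary~\ref{cor:mixed}.}
Here $1+g_k=D/d_k$. By the three parts of Theorem~\ref{th:main}, the output is accurate with high probability if and only if $\Gamma>\Theta$. We have
$$
\gamma_k=\frac D{d_k}\max_{m\ge1}\frac{mD-(m+1)d_k}{Dm(m+1)/2-d_k},
\qquad
g_k-\frac{5\beta_k}2=\frac{(4D+d_k)(D-2d_k)}{d_k(4D-3d_k)}.
$$
If $D\le2\bar d$, Lemma~\ref{lem:exponents} gives $\Gamma\le\Theta$.

Suppose $D>2\bar d$, and say $d_1=\bar d$. Since $\gamma_k$ decreases and $\beta_k$ increases with $d_k$, we have $\Gamma=\gamma_1>\max_k\beta_k$. So $\Gamma>\Theta$ if and only if $\ell>D/(\gamma_1\min_kd_k)$. Finally, $g_1>1$ gives $F_1(g_1/3)=D-d_1g_1/3-Dg_1<0$. Thus $\gamma_1>g_1/3$, at most two terms of the sum in~\eqref{eq:F} are positive at the root, and the maximum defining $\gamma_1$ is attained at $m=1$ or $m=2$. This is the stated condition. \qed

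\subsection{Proof of Proposition~\ref{prop:CC}}
\label{proof:CC}

Since $\ell\gg\log N$, \eqref{eq:small1} gives a constant $s>0$ such that, with high probability, all local scales in $\cX_k$ exceed $sr_k$. Fix $s'>0$ with $(3s'/s)^2\le L$. By~\eqref{eq:mass} and a union bound over a net, with high probability every point of the connected set $B(S_k,\tau)$ is within $s'r_k$ of $\cX_k$. Then $\cX_k$ is connected by edges of length at most $3s'r_k$, which belong to $G_L$. The rest follows from Lemma~\ref{lem:barrier} and~\eqref{eq:few}, because $\Gamma>0$. \qed

\subsection{Proof of Proposition~\ref{prop:diag}}
\label{proof:diag}

Set $c_{ii}=0$ and allow $i=j$ in the definition of depth, so that single points have a depth. Lemmas~\ref{lem:collapse} and~\ref{lem:success} hold with the same proofs. The stated exponent corresponds to $g=2d/(D-d)$, which exceeds $5\beta/2$.

If $g>2d/(D-d)$, then $\gamma>g/2$ by Lemma~\ref{lem:exponents}. Take $b_0\in(g/2,\gamma)$ in Section~\ref{proof:a}. There are then no loose points, and Lemma~\ref{lem:success} applies with $J$ empty.

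If $g<2d/(D-d)$, choose $\gamma<b<b'<g/2$ and let $L=n^{b'}$. Construct the ladder as before. In Section~\ref{sec:pairs}, require the ball to contain only the outlier $y_1$. This point has depth at least $L/4$. Now $pq\succ N_0t^{D-d}=n^{d-(D-d)b'}\to\infty$, and Lemma~\ref{lem:collapse} shows that the cluster is lost. \qed

\subsection{Proof of Proposition~\ref{prop:prune}}
\label{proof:prune}

Let $\rho=\ell^{1/D}r_0$. Since $\ell\gg\log N$, estimates~\eqref{eq:vol}--\eqref{eq:small0}, Chernoff's bound and union bounds give the following with high probability, uniformly.
\begin{itemize}
\item Each point of $\cX_k$, $k\ge1$, has local scale $\succ r_k$, and has $\succ\ell$ points of $\cX_k$ within distance $r_k$.
\item Each outlier of height at least $\rho$ has local scale $\succ\rho$.
\item Each outlier of height at least $2\rho$, which we call {\em high}, has $\succ\ell$ outliers within distance $\rho$.
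\item Each point of the cube is within $C\rho$ of a high outlier.
\end{itemize}
So cluster points and high outliers have degree $\succ\ell$, and are kept. All but $o(N_0)$ outliers are high. The high outliers induce a connected subgraph of $G_C$, and so does each $\cX_k$, by Section~\ref{proof:CC}.

Fix $0<b<\Gamma/3$ and consider an outlier $x_i$ that is kept. If $\eps_i\ge r_0n^{-b}$, it is joined to a high outlier at cost at most $n^{2b}$.

Suppose $\eps_i<r_0n^{-b}$. Since $\deg(i)>\log N$, there are at least $\log N-1$ indices $j$ with $c_{ij}\le\log N$. By~\eqref{eq:step}, these points are within $r_0n^{-b/2}$ of $x_i$. For a fixed integer $m>2/b$, the probability that some outlier has $m$ other outliers within that distance is at most $N_0(Cn^{-bD/2})^m\to0$. So $x_i$ is joined to a cluster point at cost at most $\log N$.

By Lemma~\ref{lem:barrier}, the subgraph of $G_{n^{2b}}$ induced by the kept points thus has exactly $K+1$ components, and they remain distinct in $G_{n^{3b}}$. We conclude with Lemma~\ref{lem:success}, applied to the kept points with $J$ empty, and~\eqref{eq:few}. \qed

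\appendix
\section{Proofs of Auxiliary Results}
\label{sec:aux}

\subsection{Proof of Lemma~\ref{lem:collapse}}

A set $I$ of depth at least $A$ satisfies
$$\sum_{i\in I,\,j\notin I}W_{ij}\le N^2e^{-A}\sum_{i\in I}\deg(i).$$
So every linear combination $\varphi$ of the indicators of the $Q$ given sets satisfies
$$
\sum_{i<j}W_{ij}(\varphi_i-\varphi_j)^2\le2N^2e^{-A}\sum_i\deg(i)\varphi_i^2.
$$
By the Courant--Fischer theorem, the $Q$ largest eigenvalues $\lambda_1,\dots,\lambda_Q$ of $Z$ are at least $1-2N^2e^{-A}$.

Let $f_i=u_i/\sqrt{\deg(i)}$, so that $v_i=f_i/\|f_i\|$. The top eigenvalue is simple, with eigenvector proportional to $(\sqrt{\deg(i)})_i$. Hence $\|f_i\|\ge(\sum_j\deg(j))^{-1/2}\ge1/N$. Also
$$
\sum_{i<j}W_{ij}\|f_i-f_j\|^2=\sum_{q=1}^Q(1-\lambda_q)\le2QN^2e^{-A}.
$$
Each edge of $G_B$ has weight at least $e^{-B}$. Summing along a path, for $i,j$ in the same component we get
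$$
\|v_i-v_j\|\le2N\|f_i-f_j\|\le\zeta:=2\sqrt{2Q}\,N^3e^{-(A-B)/2}.
$$
This is $o(N^{-p})$ for every $p$.

Suppose such a pair is split by an optimal partition, with $i\in P_1$ and $j\in P_2$. Let $z_1,\dots,z_Q$ be the group means, and assume $s:=\|v_i-z_1\|\ge\|v_j-z_2\|$. Removing $i$ from $P_1$ lowers the sum of squares by at least $s^2$. Adding it to $P_2$ raises the sum by
$$\frac{|P_2|}{|P_2|+1}\|v_i-z_2\|^2\le(1-1/N)(s+\zeta)^2.$$
Optimality forces $s\le2N\zeta$, so $\|z_1-z_2\|\le5N\zeta$. Assigning all of $P_1$ to the center $z_2$ therefore raises the sum of squares by at most $25N^3\zeta^2=o(1)$, and frees one center.

Let $e$ be a unit vector orthogonal to $z_2,\dots,z_Q$. Since $U^TU$ is the identity,
\begin{equation}\label{eq:frame}
\sum_i\|u_i\|^2\,v_iv_i^T=\mathrm{Id}_Q,\qquad\sum_i\|u_i\|^2=Q.
\end{equation}
So some row has $\langle v_{i'},e\rangle^2\ge1/Q$. Placing the free center at $v_{i'}$ lowers the sum of squares by at least $1/Q$. This contradicts optimality. \qed

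\subsection{Proof of Lemma~\ref{lem:success}}

The components of $G_A$ containing the $I_q$ have depth at least $A-B$, so Lemma~\ref{lem:collapse} applies. Each $I_q$ lies in one group, and its rows are within $o(1/N)$ of a unit vector $e_q$. The $Q$ leading eigenvalues exceed $1/2$. The eigenvector equations and Bessel's inequality then give $\|u_i\|^2\le4\sum_jZ_{ij}^2$, so $\sum_{i\in J}\|u_i\|^2\to0$.

With $w_q=\sum_{i\in I_q}\|u_i\|^2$, identity~\eqref{eq:frame} becomes $\sum_qw_qe_qe_q^T=\mathrm{Id}_Q+o(1)$. The square matrix with columns $\sqrt{w_q}\,e_q$ is thus asymptotically orthogonal, and $\|e_q-e_{q'}\|^2\to2$ for $q\ne q'$.

A partition that puts two of the $I_q$ in one group has sum of squares at least $(1-o(1))\min_q|I_q|$. The partition $I_1\cup J,I_2,\dots,I_Q$ has sum of squares at most $4|J|+o(1)$, which is smaller. \qed

\subsection{Proof of Lemma~\ref{lem:poisson}}

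Let $p_k=\Psi_k(V)$ and $M_k=|\cX_k\cap V|$, and let $\pi_\mu$ be the Poisson probability function with mean $\mu$. Given the $M_k$, the points in $V$ have the same law in both models. The likelihood ratio of the original model to the Poisson model is
$$
\prod_{k=0}^K\frac{\pi_{N_k(1-p_k)}(N_k-M_k)}{\pi_{N_k}(N_k)}.
$$
By Stirling's formula and $p_k\le1/2$, it is bounded above by a constant. For each fixed $s$, it is bounded below by a positive constant when $|M_k-N_kp_k|\le s\sqrt{N_k}$ for all $k$. By Chebyshev's inequality, the latter event has Poisson probability at least $1-(K+1)/s^2$. Both claims follow. \qed

\subsection{Proof of Lemma~\ref{lem:anchors}}

We first work in the Poisson model. Let $k\ge1$ and $z\in S_k$. By~\eqref{eq:mass}, if $c_0\le1$ is small enough, the mean number of data points in $B(z,2c_0r_k)$ is at most $\ell/2$. The ball $B(z,c_0r_k)$ contains a point of $\cX_k$ with probability bounded below. Given this, the number of data points in the larger ball is stochastically at most one plus a Poisson variable with mean $\ell/2$. It is therefore at most $\ell$ with probability at least $1/2$, and then that point is an anchor.

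For $k=0$, take $z\in[0,1]^D$ with $h(z)\ge4r_0$. With probability bounded below, $B(z,2r_0)$ contains exactly one outlier, and it lies in $B(z,r_0)$. This outlier is an anchor.

In both cases, for $x\in S_k$, the ball $B(x,\omega r_k/2)$ contains $\succ\omega$ disjoint balls of the kind just considered. For $k\ge1$ this follows from the definition of $\cS_d(\kappa)$, and for $k=0$ from~\eqref{eq:vol} and $\bar d<D$. By Lemma~\ref{lem:poisson}, in the original model it contains no anchor of type $k$ with probability at most $Ce^{-\omega/C}$. A union bound over an $(\omega r_k/2)$-net of $S_k$, which has $O(N)$ points, gives the first claim.

Since $S_k$ is connected, the anchors of type $k$ are then connected by edges of length at most $3\omega r_k$. These have cost at most $9\omega^2/c_0^2$. Finally, for $k\ge1$, \eqref{eq:mass} and Chernoff's bound show that a given point of $\cX_k$ has fewer than $\ell$ others within $\omega r_k$ with probability at most $e^{-\omega/C}$. A union bound finishes the proof. \qed

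\subsection{Proof of Lemma~\ref{lem:exponents}}

Drop the index $k$. On $(0,g]$, the function $F$ is continuous and piecewise linear with slopes at least $D-d$. It tends to $-\infty$ at $0$, and $F(g)=d>0$. On this interval,
$$\sum_{j\ge1}(g-jb)_+=\max_{m\ge1}\big(mg-bm(m+1)/2\big),$$
so the root of $F$ is given by~\eqref{eq:gamma}.

The first comparison follows from $F(g/2)=d-(D-d)g/2$. For the second, note that $5\beta/2<2d/(D-d)$. So if $g\le2\beta$, then $\gamma<g/2=\beta\wedge g/2$, as claimed. For $g>2\beta$, the value $F(\beta)$ is strictly decreasing in $g$, and at $g=5\beta/2$ it equals $d(1+3\beta/2)-2D\beta=0$. \qed

\end{document}
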